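# Local cone hull estimation of a support, its boundary and its topology when the boundary is only continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the compact support $S\subset\mathbb R^d$, $d\ge2$, of a density $f$ from an i.i.d. sample. The only shape assumption is that $S$ is locally the epigraph of a continuous function. The estimator glues together unions of thin cones attached to the observations.

Suppose that $f^{1+p}$ and $f^{-p}$ are integrable on $S$ for some $p>0$. With a tuning that depends only on the sample size, the estimator is then eventually almost surely carried onto $S$ by an ambient isotopy whose displacement tends to zero. When $f$ is bounded above and below on $S$, a second tuning makes this displacement of minimax order for every modulus of continuity. That tuning uses the bounds on $f$ and the size of the charts, but not the modulus. For Hölder boundaries this knowledge can be dispensed with, at the cost of a power of $\ln\ln n$.

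Finally, no estimator can consistently count the connected components if the epigraph condition is waived at a single point, or if either integrability condition is dropped.

**Key Words:** support estimation, boundary estimation, ambient isotopy, rough domains, minimax rates, geometric inference.

**AMS Classification:** 62G05, 62G20, 62R40

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a law $P$ with density $f$ and compact support $S\subset\mathbb R^d$, $d\ge 2$. One would like a single estimator that is close to $S$, has a boundary close to $\partial S$, and has the topology of $S$. The union of balls of [DW80] needs different radii for these different purposes; see [CRC04] for its boundary.

Aaron [Aar14] showed that the local convex hull meets the three requirements when balls roll freely inside and outside $S$ and $f$ is bounded below by a multiple of a power of the distance to $\partial S$. She expected that the rolling condition could be weakened, and her simulations recover the topology of a star with four cusps. This raises the question studied here: how much regularity does the recovery of the topology really need?

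The answers known to us rest on a quantitative condition on the shape. A positive reach gives the homotopy type [NSW08, ADF+22]. It is also the setting of the minimax theory of boundary estimation in [AAL23], and corners are already singled out as a difficulty in [WW18]. A positive $\mu$-reach [CCSL09] allows corners but excludes inward cusps. Surfaces of $\mathbb R^3$ with a small Lipschitz constant are reconstructed up to isotopy in [BO06]. A positive weak feature size [CL07] gives access to homology and to the fundamental group, which do not determine the homeomorphism type.

We use only the following qualitative condition.

**Definition 1.** A nonempty compact set $S$ has a *continuous boundary* if each point of $\partial S$ has a neighbourhood in which $S$ coincides, in some orthonormal coordinates $(y',y_d)$, with the epigraph $\{y_d\ge g(y')\}$ of a continuous function.

This allows infinitely many inward and outward cusps of arbitrary sharpness, as well as nowhere differentiable boundaries.

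The three goals are measured by one loss. An *isotopy* is a continuous family $(h_s)_{0\le s\le1}$ of homeomorphisms of $\mathbb R^d$ with $h_0=\mathrm{id}$. We put
$$d_I(A,B)=\inf\Big\{\sup_{s,x}\|h_s(x)-x\|:\ (h_s)\text{ an isotopy with }h_1(A)=B\Big\},$$
with $\inf\emptyset=\infty$. This quantity is symmetric and satisfies the triangle inequality. If $d_I(A,B)<\delta$, then $A$ and $B$ are homeomorphic, and so are their boundaries. Moreover the Hausdorff distances $d_H(A,B)$ and $d_H(\partial A,\partial B)$ are less than $\delta$, and $A\Delta B$ lies within $\delta$ of $\partial B$.

**The estimator.** There are three parameters: a count $k\ge1$, a volume $\mu\in(0,1]$ and a length $\rho_0\ge0$. A *needle* is a set $[x,y]+\mathcal B(0,w)$ with $\|x-y\|\,w^{d-1}=\mu$. It is *occupied* if it contains an observation, and *rich* if it contains at least $k$ observations.

For each power of two $\varepsilon\in[2\mu^{1/d},1]$, let
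$$w_\varepsilon=(\mu/\varepsilon)^{1/(d-1)},\qquad \rho=\max(\sqrt\varepsilon,\rho_0),\qquad \Gamma=\frac{\rho}{\sqrt d}\,\mathbb Z^d,\qquad B_q=\mathcal B(q,8\rho)\quad(q\in\Gamma).$$
Note that $\mu\le w_\varepsilon\le\varepsilon/2$, and that every point is within $\rho/2$ of a node of $\Gamma$.

1. *Local hulls.* The *local cone hull* at the node $q$ in the unit direction $u$ is the closed set
$$H_q(u)=(\mathcal X_n\cap B_q)+\{tu+e:\ t\ge0,\ \|e\|\le t\,w_\varepsilon/\varepsilon\}.$$

2. *Directions and resolution.* The direction $u$ is *accepted* at $q$ if it passes two tests:
   - (T1) every needle contained in $B_q\cap(H_q(u)+\varepsilon u)$ is rich;
   - (T2) if $K\subset B_q$ is a rich needle, then $K+tu$ is occupied for all $t\in[0,\rho]$.

   Let $\hat\varepsilon$ be the smallest $\varepsilon$ for which every node has an accepted direction. At that resolution, choose an accepted $u_q$ at each node and write $H_q=H_q(u_q)$.

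3. *Gluing.* Let $m=2\lceil10\sqrt d+1\rceil^d$ and $\hat\ell=(4m+9)\hat\varepsilon$. A *step* moves a point $y$ with $\|y-q\|<3\rho$ to $y+tu_q+e$, where $0<t\le\rho/4$ and $\|e\|\le\mu t$. The estimator $\hat S_n$ is the smallest closed set that is stable under steps and contains $x+\hat\ell u_q$ whenever $x\in H_q$ and $\|x-q\|<3\rho$.

If $\hat\varepsilon$ does not exist, we set $\hat S_n=\mathcal X_n$. Only finitely many nodes matter. The tests are semialgebraic, so the directions can be chosen measurably, and our bounds hold for every choice.

The main difficulty is that a rough boundary may be a graph in one direction only, and this direction cannot be found exactly. So $S$ is in general not a graph in the accepted directions. The proofs build intermediate sets that are graphs in two families of directions at once.

Several ingredients come from earlier work. Ball and Zarnescu [BZ17] used the flow of a field of graph directions to show that a known domain with continuous boundary is homeomorphic to smooth approximations of it. Reachable sets of cone fields are a standard tool, see [FS12]. Unions of cones with a known orientation are classical in frontier estimation [KST95]. The Hölder rate below is the one known for a single boundary fragment in a known direction [KT93].

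Section 2 gives the general consistency theorem and Section 3 the rates. Both rest on a deterministic result proved in Section 4. Section 5 shows that none of the assumptions of the consistency theorem can be omitted.

**Additional notations.** $\mathcal B(x,r)$ is a closed ball, $\mathring A$ is the interior of $A$, and $|A|$ is its Lebesgue measure. We write $A^\delta=A+\mathcal B(0,\delta)$ and $A^{-\delta}=\{x:\mathcal B(x,\delta)\subset A\}$. The letters $c,C,C_0$ denote positive constants that depend only on $d$. We abbreviate "eventually almost surely" to e.a.s.

## 2 Universal consistency

**Theorem 1.** *Take $k=ne^{-\sqrt{\ln n}}$, $\mu=1/\ln n$ and $\rho_0=0$. Assume that $S$ has a continuous boundary and that, for some $p>0$,*
$$\int_S\big(f^{1+p}+f^{-p}\big)\,dx<\infty. \tag{1}$$
*Then $d_I(\hat S_n,S)\to0$ almost surely. In particular:*

*i) e.a.s., an isotopy carries $\hat S_n$ onto $S$ and $\partial\hat S_n$ onto $\partial S$;*

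*ii) $d_H(\hat S_n,S)$, $d_H(\partial\hat S_n,\partial S)$ and $|\hat S_n\Delta S|$ tend to $0$ almost surely.*

Condition (1) holds when $f$ lies between two positive constants on $S$, and it also allows $f$ to vanish or to blow up. Following [Aar14], call $f$ *$\alpha$-quickly decreasing* if it is at least a positive multiple of $d(x,\partial S)^\alpha$ on $S$. A bounded density of this kind satisfies (1) if $\partial S$ has upper Minkowski dimension less than $d$, because a small negative power of $d(x,\partial S)$ is then integrable.

A first consequence is that, in this model, the correct topology never has to be traded against accuracy.

**Corollary 1.** *Let $D$ be one of the three distances in ii), or their maximum, and let $E_n$ be any estimator whose values are nonempty compact sets. There is an estimator $\tilde E_n$ with the following property. Under the assumptions of Theorem 1, e.a.s., $\tilde E_n$ is isotopic to $S$ and $D(\tilde E_n,S)\le2D(E_n,S)+n^{-2}$.*

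*Proof.* Let $\tilde E_n$ minimize $D(\cdot,E_n)$, up to $n^{-2}$, among the sets isotopic to $\hat S_n$. A countable dense family of such sets suffices. By Theorem 1, $S$ is e.a.s. isotopic to $\hat S_n$, so $D(\tilde E_n,E_n)\le D(S,E_n)+n^{-2}$. The triangle inequality concludes. ∎

We now reduce Theorem 1 to a deterministic statement.

### 2.1 Shape conditions

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

**Definition 2.** For $0<r\le1$, the class $\mathcal C(r,\omega)$ consists of the nonempty compact sets $S$ such that each $x\in\mathbb R^d$ has a unit vector $v_x$ with
$$y\in S\cap\mathcal B(x,r),\quad s\ge0,\quad \omega(s)\le t\le r\quad\Longrightarrow\quad\mathcal B(y+tv_x,s)\subset S. \tag{2}$$

**Property 1.** *Every set with a continuous boundary belongs to some $\mathcal C(r,\omega)$.*

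*Proof.* Cover $\partial S$ by finitely many open charts. After shrinking them, their functions $g$ have a common concave modulus of continuity $\omega_0$. Put $\omega(s)=s+\omega_0(s)$. For small $r$, each ball $\mathcal B(x,3r)$ that meets $\partial S$ lies in one chart, and (2) holds with the last basis vector of that chart. If $\mathcal B(x,3r)$ misses $\partial S$, any unit vector will do. ∎

The natural resolution of this class is
$$\varepsilon_\omega(\mu)=\omega(w_*),\qquad\text{where } w_*^{\,d-1}\,\omega(w_*)=\mu .$$
We have $w_*\le\mu^{1/d}\le\varepsilon_\omega(\mu)$. The function $\varepsilon_\omega$ is increasing and tends to $0$ at $0$. It satisfies $\varepsilon_\omega(\lambda\mu)\le\lambda\varepsilon_\omega(\mu)$ for $\lambda\ge1$.

### 2.2 Some results about needles

Randomness enters only through two conditions on the sample $\mathcal X_n\subset S$:

- (G1) every needle contained in $S$ is rich;
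- (G2) if $K$ is a rich needle and $K'$ is a needle with $|K'\cap S|\ge|K\cap S|$, then $K'$ is occupied.

**Proposition 1.** *There are constants $c,C$ with the following property. Let $S\in\mathcal C(r,\omega)$ and write $\varepsilon_\omega=\varepsilon_\omega(\mu)$. Assume (G1), (G2), $\omega(\sqrt{\varepsilon_\omega})\le cr$ and $\rho_0\le cr$. Then:*

*i) $d_I(\hat S_n,S)\le C\,\omega(\sqrt{\varepsilon_\omega})$;*

*ii) if moreover $\varepsilon_\omega\le c\rho_0$, then $d_I(\hat S_n,S)\le C\varepsilon_\omega$.*

Proposition 1 is proved in Section 4, and the next lemma in the appendix. Let $N(K)$ be the number of observations in $K$.

**Lemma 1.** *For $n\ge2$, with probability at least $1-n^{-2}$, all needles $K$ satisfy*
$$nP(K)\le2N(K)+C_0\ln n\qquad\text{and}\qquad N(K)\le2nP(K)+C_0\ln n .$$

*Proof of Theorem 1.* Let $\theta=p/(1+p)$. By (1) and Hölder's inequality, there is $M<\infty$ such that
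$$P(A)\le M|A|^\theta\quad\text{and}\quad|A|\le MP(A)^\theta\qquad\text{for all Borel }A\subset S.$$
By the Borel–Cantelli lemma, the inequalities of Lemma 1 hold e.a.s.

A needle contained in $S$ has volume at least $c\mu$. Its probability is thus at least $(c\mu/M)^{1/\theta}$, which is much larger than $k/n$. This gives (G1) e.a.s.

For large $n$, a rich needle $K$ has $P(K)\ge k/(4n)$. If $|K'\cap S|\ge|K\cap S|$, then $P(K')$ is at least a constant times $(k/n)^{1/\theta^2}$, which is much larger than $\ln n/n$. This gives (G2) e.a.s.

Property 1 and Proposition 1 i) now give $d_I(\hat S_n,S)\to0$. For the last claim in ii), note that $|\partial S|=0$ by Fubini's theorem, so that $|(\partial S)^\delta|\to0$ as $\delta\to0$. ∎

## 3 Convergence rates

For $0<a\le b$, let $\mathcal P(r,\omega,a,b)$ be the set of laws with $S\in\mathcal C(r,\omega)$ and $a\le f\le b$ on $S$.

**Theorem 2.** *There are constants $c,C$ for which the following bounds hold with probability at least $1-n^{-2}$, for all $P\in\mathcal P(r,\omega,a,b)$ and all $n\ge n_0(d,r,\omega,a,b)$.*

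*i) Take $k=C(b/a)\ln n$, $\mu=Ck/(an)$ and $\rho_0=cr$. For every modulus $\omega$,*
$$d_I(\hat S_n,S)\le C'\,\varepsilon_\omega\Big(\frac{\ln n}{n}\Big),$$
*where $C'$ depends only on $d,a,b$.*

*ii) Take $k=\ln n\,\ln\ln n$, $\mu=\ln n\,(\ln\ln n)^2/n$ and $\rho_0=1/\ln n$. If $\omega(t)\ln(1/t)\to0$ as $t\to0$, then*
$$d_I(\hat S_n,S)\le C\,\varepsilon_\omega\Big(\frac{\ln n\,(\ln\ln n)^2}{n}\Big).$$

*Proof.* We work on the event of Lemma 1, with $C$ and $n$ large. Both tunings satisfy $k\ge4C_0(b/a)\ln n$. With both, a needle contained in $S$ has $nP(K)\ge3k$, so (G1) holds. In the situation of (G2),
$$nP(K')\ge\frac ab\,nP(K)\ge\frac{a}{2b}\,(k-C_0\ln n)>C_0\ln n,$$
so $K'$ is occupied.

It remains to apply Proposition 1 ii). With the first tuning its conditions hold for large $n$, because $\varepsilon_\omega(\mu)\to0$. With the second they hold because $\rho_0\to0$ and $\varepsilon_\omega(\mu)\le\omega(\mu^{1/d})=o(1/\ln n)$. ∎

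The rate in i) cannot be improved, even if one only wants to locate the boundary. The normalizations in the next statement ensure that the model contains the uniform law on a ball, with room to perturb it.

**Theorem 3.** *There is a constant $c$ such that, if $r\le c$, $a\le1<b$ and $\omega(t)\ge4t$, then*
$$\liminf_{n\to\infty}\ \inf_{E_n}\ \sup_{P\in\mathcal P(r,\omega,a,b)}\mathbb P\Big(d_H(\partial E_n,\partial S)\ge c\,\varepsilon_\omega(\ln n/n)\Big)\ge\frac12 .$$
*The infimum is over all estimators. The same bound therefore holds for $d_I$.*

The proof is in the appendix.

**Remarks.**

1) For a Hölder modulus $\omega(t)=L(t+t^\gamma)$, with $L\ge4$ and $0<\gamma\le1$, the minimax rate for $d_I$ is $(\ln n/n)^{\gamma/(\gamma+d-1)}$. The tuning in ii) reaches it up to a power of $\ln\ln n$, without knowing $\gamma,L,r,a$ or $b$.

2) One estimator can combine Theorem 1 with these Hölder rates. Compute the estimators of Theorem 1 and of Theorem 2 ii). Keep the second if their distance $d_I$ is at most $1/\ln\ln n$, and the first otherwise. The conclusion of Theorem 1 is clearly preserved. On a Hölder class $\mathcal P(r,\omega,a,b)$, Proposition 1 i) bounds the error of the first estimator by a negative power of $\ln n$, so the second is kept e.a.s.

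## 4 Preservation of the topology

This section proves Proposition 1. In Sections 4.1–4.3, $\rho\le1$ is fixed and $\Gamma$ is the corresponding grid. A ball of radius $5\rho$ contains at most $m/2$ nodes.

### 4.1 Sliding along a flow

Let $\Phi$ be the flow of a Lipschitz vector field of norm at most $1$. A compact set $E$ is *trapping* if $\Phi_t(E)\subset\mathring E$ for all $t>0$.

**Lemma 2.** *Let $E_0,E_1$ be trapping sets and let $L>0$. If $\Phi_L(E_0)\subset E_1$ and $\Phi_L(E_1)\subset E_0$, then $d_I(E_0,E_1)\le L$.*

*Proof.* Let $\tau_i(x)=\inf\{t\in\mathbb R:\Phi_t(x)\in E_i\}\in[-\infty,\infty]$. The point $\Phi_t(x)$ lies in the open set $\mathring E_i$ when $t>\tau_i(x)$, and in the open set $E_i^c$ when $t<\tau_i(x)$. Hence $\tau_i$ is continuous, $E_i=\{\tau_i\le0\}$ and $\tau_i\circ\Phi_t=\tau_i-t$.

By assumption, $\tau_1\le\tau_0+L$ and $\tau_0\le\tau_1+L$. On the open set $U$ where $\tau_0$ is finite, the function $g=\tau_1-\tau_0$ is therefore continuous, constant on orbits, and bounded by $L$ in absolute value. Let $\beta(\tau)=\max(0,1-|\tau|/(2L))$, and define
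$$h_s(x)=\Phi_{s\,g(x)\beta(\tau_0(x))}(x)\quad\text{on }U,\qquad h_s(x)=x\quad\text{elsewhere}.$$

Parametrize each orbit in $U$ by $\tau_0$. On it, $h_s$ acts as the increasing bijection $\tau\mapsto\tau-sg\beta(\tau)$. Also, $h_s$ is the identity outside the compact set $\{|\tau_0|\le2L\}\subset U$. So $(h_s)$ is an isotopy, and it moves points by at most $L$. Finally, on each orbit in $U$, $h_1$ sends $\{\tau_0\le0\}$ onto $\{\tau_0\le-g\}=\{\tau_1\le0\}$. Outside $U$ the two sets coincide. ∎

Let $(\varphi_q)_{q\in\Gamma}$ be a smooth partition of unity, formed by the translates of one function, with $\varphi_q$ supported in $\mathcal B(q,\rho)$. To vectors $(y_q)$ of norm at most $1$ we associate the field $\sum_q\varphi_qy_q$. Integrating it gives
$$\Phi_t(x)=x+\sum_qa_qy_q,\qquad a_q\ge0,\quad\sum_qa_q=t,\quad a_q=0\ \text{ if }\|q-x\|>\rho+t. \tag{3}$$
The translations in (3) can be performed in any order.

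**Definition 3.** A compact set $E$ is *guided* by $(y_q)$ if $x+ty_q\in\mathring E$ whenever $x\in E$, $\|x-q\|<3\rho$ and $0<t\le\rho/4$.

A guided set is trapping for the associated flow. For $t\le\rho/4$ this follows from (3), since all partial sums are within $3\rho/2$ of the nodes involved. Larger times follow by iteration.

**Lemma 3.** *Let $E_0,E_1$ be guided by $(y_q)$, and let $0<L\le\rho/(4m)$. Assume that, for $i=0,1$, the conditions $x\in E_i$ and $\|x-q\|<2\rho$ imply $x+Ly_q\in E_{1-i}$. Then $d_I(E_0,E_1)\le mL$.*

*Proof.* Take $t=mL$ in (3). Some coefficient $a_q$ is at least $L$. The translation $Ly_q$ takes $x\in E_i$ into $E_{1-i}$, and the remaining translations keep it there. Apply Lemma 2. ∎

### 4.2 Gluing

A *system* is a family $(H_j,u_j)$ of closed sets and vectors of norm at most $1$. Each index $j$ is attached to a node $q_j$, and each node carries one or two indices. The set $J(x)=\{j:\|q_j-x\|\le5\rho\}$ then has at most $m$ elements.

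**Definition 4.** The system is *$\ell$-coherent* if the following holds for all $x$ and all $i,j\in J(x)$, equal or not:
$$x\in H_i\quad\Longrightarrow\quad x+\sum_{l\in J(x)}t_lu_l+e\in H_j \tag{4}$$
whenever $t_l\ge0$, $\sum_l t_l\le\rho$, $t_i\ge\ell$, $t_j\ge\ell$ and $\|e\|\le\mu$.

The *glued set with margin $\ell$* is defined as in the third stage of the estimator. It is the smallest closed set $G$ that contains $x+\ell u_j$ for all $x\in H_j$ with $\|x-q_j\|<3\rho$, and is stable under the steps of all the indices.

**Lemma 4.** *Let the system be $\ell$-coherent, with $0<\ell\le\rho/(8m)$. If $\|y-q_j\|<3\rho$, then*
$$y\in H_j\Rightarrow y+\ell u_j\in G\qquad\text{and}\qquad y\in G\Rightarrow y+\ell u_j\in H_j .$$

*Proof.* The first implication is part of the definition.

Steps are translations allowed on open balls. Hence $G$ is the closure of the set of points reached from the initial points by finitely many steps. We claim that each point reached in this way can be written
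$$y=x+\ell u_i+\sum_lt_lu_l+e. \tag{5}$$
Here $x\in H_i$, $i\in J(x)$, and the sum is over indices with $\|q_l-x\|\le4\rho$. The coefficients satisfy $t_l\ge0$ and $T=\sum_l t_l\le\rho/4$, and $\|e\|\le\mu T$.

The initial points have this form with $T=0$. Suppose that $y$ has it. Then $\|y-x\|\le\ell+2T\le\rho$, so a step from $y$ uses a node within $4\rho$ of $x$. The new point $y'$ thus has the form (5), except that we only know $T\le\rho/2$.

If $T>\rho/4$, some coefficient $t_j$ is at least $\rho/(4m)\ge2\ell$. By coherence, $x'=y'-\ell u_j$ belongs to $H_j$. Also $\|x'-x\|\le2T\le\rho$, so $j\in J(x')$. Then $y'=x'+\ell u_j$ is a representation (5) with $T=0$. This proves the claim.

If $y$ has the form (5) and $\|y-q_j\|<3\rho$, then $j\in J(x)$, and coherence gives $y+\ell u_j\in H_j$. Since $H_j$ is closed, this passes to the closure. ∎

### 4.3 Local models are coherent

**Definition 5.** Let $2\mu^{1/d}\le\varepsilon\le1$. A pair $(H,u)$, with $H$ closed and $\|u\|=1$, is an *$\varepsilon$-model* at $q$ if:

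- (M1) $\mathcal X_n\cap B_q\subset H$;
- (M2) $\mathcal B(y+tu,w_\varepsilon)\subset H$ for all $y\in H\cap B_q$ and $\varepsilon\le t\le2\varepsilon$;
- (M3) every needle contained in $B_q\cap(H+\varepsilon u)$ is rich.

The next lemma compares two models through the observations they share. It assumes nothing about the angle between their directions.

**Lemma 5.** *Consider a system of unit vectors, each of which passes (T2) at its node. Let $\ell=(4m+9)\varepsilon\le\rho$. Then (4) holds for each pair $i,j\in J(x)$ such that $(H_i,u_i)$ and $(H_j,u_j)$ are $\varepsilon$-models.*

*Proof.* Write $w=w_\varepsilon$. Every point and needle used below lies within $w$ of points $x+\sum_l s_lu_l$ with $0\le s_l\le t_l$. It therefore lies in $\mathcal B(x,2\rho)$, which is contained in $B_{q_l}$ for all $l\in J(x)$.

*A move in any direction of the system costs $4\varepsilon u_i$.* Let $y\in H_i$. By (M2) and (M3), the needle
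$$K=y+[2\varepsilon,3\varepsilon]u_i+\mathcal B(0,w)$$
is rich. By (T2), $K+tu_l$ contains an observation $X=y+tu_l+su_i+e'$, with $2\varepsilon\le s\le3\varepsilon$ and $\|e'\|\le w$. By (M1), $X\in H_i$. Applying (M2) to $X$, with the length $4\varepsilon-s$, gives
$$y+tu_l+4\varepsilon u_i\in H_i. \tag{6}$$

*Changing model.* Let $y\in H_i$ again. Use (6) with $l=j$ for all $t\in[0,\varepsilon]$, and then (M2). This shows that the needle
$$y+6\varepsilon u_i+[0,\varepsilon]u_j+\mathcal B(0,w)$$
lies in $H_i+\varepsilon u_i$. By (M3) it contains an observation, which belongs to $H_j$ by (M1). Now (M2) for $H_j$ gives
$$y+6\varepsilon u_i+2\varepsilon u_j\in H_j. \tag{7}$$

*Conclusion.* Write the displacement in (4) as
$$\sum_l t'_lu_l+(4\,\#J(x)+6)\,\varepsilon u_i+3\varepsilon u_j+e,\qquad t'_l\ge0 .$$
Apply (6) once for each $l\in J(x)$, and then (7). The remaining displacement $\varepsilon u_j+e$ is covered by (M2), because $\|e\|\le\mu\le w$. ∎

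### 4.4 Proof of Proposition 1

Let $\varepsilon^*$ be the power of two in $[2\varepsilon_\omega,4\varepsilon_\omega)$. Then $\varepsilon^*\ge2\mu^{1/d}$ and $\omega(w_{\varepsilon^*})\le\varepsilon^*$. If $c$ is small enough, then $\varepsilon^*\le1$, and all resolutions $\varepsilon\le\varepsilon^*$ satisfy
$$\rho\le r/32\qquad\text{and}\qquad(4m+9)\varepsilon\le\sqrt\varepsilon/(8m)\le\rho/(8m).$$

**The true directions are accepted.** Let $v_q$ be given by (2). For a needle $K\subset B_q$ and $0\le t\le\rho$, we have $(K\cap S)+tv_q\subset S$. By (G2), $v_q$ passes (T2) at every resolution $\varepsilon\le\varepsilon^*$.

Now take $\varepsilon=\varepsilon^*$. A point of $B_q\cap(H_q(v_q)+\varepsilon v_q)$ can be written $X+(t+\varepsilon)v_q+e$, with $X\in S\cap B_q$ and $\|e\|\le tw_\varepsilon/\varepsilon\le t/2$. Since $B_q$ has diameter $16\rho$, we get $t+\varepsilon\le32\rho\le r$. By concavity,
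$$\omega(\|e\|)\le\frac{t+\varepsilon}{\varepsilon}\,\omega(w_\varepsilon)\le t+\varepsilon .$$
So the point lies in $S$ by (2), and (G1) gives (T1). Hence $\hat\varepsilon$ exists and $\hat\varepsilon\le\varepsilon^*$.

From now on, $\rho$ and $\Gamma$ are those of the resolution $\hat\varepsilon$. Note that $S$ is guided by $(v_q)$.

**Enlarging the estimated system.** Each $(H_q,u_q)$ is an $\varepsilon$-model for every $\varepsilon\in[\hat\varepsilon,1]$. Indeed, $H_q$ is stable under addition of its convex cone, $w_\varepsilon\le w_{\hat\varepsilon}$, and $H_q+\varepsilon u_q\subset H_q+\hat\varepsilon u_q$. By Lemma 5 the estimated system is $\hat\ell$-coherent, so Lemma 4 applies to $\hat S_n$.

Suppose that we add a second pair at each node and obtain an $\ell$-coherent system, with $\hat\ell\le\ell\le\rho/(8m)$. Let $G$ be its glued set with margin $\ell$. Since $H_q=\emptyset$ for distant nodes, Lemma 4 shows that $\hat S_n$ and $G$ are compact. By stability under steps, both are guided by $(u_q)$, and $G$ is also guided by the added vectors.

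Let $\|x-q\|<2\rho$. By Lemma 4,
$$x\in\hat S_n\ \Rightarrow\ x+\hat\ell u_q\in H_q\ \Rightarrow\ x+(\hat\ell+\ell)u_q\in G .$$
The same holds with $\hat S_n$ and $G$, and their margins, exchanged. Lemma 3 yields
$$d_I(\hat S_n,G)\le2m\ell. \tag{8}$$

**Proof of ii).** Add the pairs $(S,v_q)$ and take $\ell=(4m+9)\varepsilon^*$. Since $\varepsilon_\omega\le c\rho_0$, we have $\ell\le\rho/(8m)$. By (2) and (G1), the added pairs are $\varepsilon^*$-models. So the enlarged system is $\ell$-coherent by Lemma 5.

Lemma 4 for the added pairs, followed by Lemma 3 for $(v_q)$, gives $d_I(G,S)\le m\ell$. With (8),
$$d_I(\hat S_n,S)\le3m\ell\le C\varepsilon_\omega .$$

**Proof of i).** Here $\varepsilon^*$ may exceed $\rho$, so we cannot use $S$ as a local model. We tilt the true directions slightly towards the estimated ones instead. Put
$$\ell=\frac{\sqrt{\hat\varepsilon}}{8m},\qquad\delta=\frac{\hat\ell}{\ell},\qquad y_q=(1-\delta)v_q+\delta u_q,\qquad\eta=(d+1)\,\omega(3\delta).$$
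Since $\delta=8m(4m+9)\sqrt{\hat\varepsilon}$, we have $\delta\le\eta\le C\omega(\sqrt{\varepsilon_\omega})$. We may therefore assume $\eta\le r/16$.

*Step 1: a set guided by $(y_q)$.* Add the pairs $(H_q,y_q)$ to the estimated system. Any combination of the vectors $u_q,y_q$ is a combination of the $u_q,v_q$ with the same total weight. A weight at least $\ell$ on $u_q$ or on $y_q$ gives a weight at least $\delta\ell=\hat\ell$ on $u_q$.

Apply Lemma 5 to the system made of the $(H_q,u_q)$ and the $(S,v_q)$, using only the former as models. It shows that our enlarged system is $\ell$-coherent. Its glued set $G$ is guided by $(y_q)$, and $d_I(\hat S_n,G)\le\sqrt{\hat\varepsilon}$ by (8).

We claim that
$$S^{-\delta}\subset G\subset S^\delta. \tag{9}$$
Let $q$ be a node nearest to $x$, and note that $\ell+4\hat\varepsilon\le\delta$.

If $x\in G$, then $x+\ell u_q\in H_q$. The needle $x+\ell u_q+[2\hat\varepsilon,3\hat\varepsilon]u_q+\mathcal B(0,w_{\hat\varepsilon})$ is then rich, so $x\in S^\delta$.

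If $x\in S^{-\delta}$, the needle $x-\ell u_q-[\hat\varepsilon,2\hat\varepsilon]u_q+\mathcal B(0,w_{\hat\varepsilon})$ lies in $S$, so it is occupied. By (M1) and (M2), $x-\ell u_q\in H_q$, and hence $x\in G$.

*Step 2: moving along the true directions.* Let $x\in S$ and $z=\sum_q a_qv_q$, where $a_q\ge0$, $T=\sum_q a_q\le r/2$, and all the nodes involved are within $r/2$ of $x$. By Carathéodory's theorem, we can rewrite $z$ with at most $d+1$ terms and the same total $T$. Apply (2) to these terms in turn, ending with the largest. We obtain
$$\mathcal B(x+z,s)\subset S\qquad\text{whenever }s\ge0\text{ and }(d+1)\,\omega(s)\le T. \tag{10}$$

*Step 3: a set guided by both $(y_q)$ and $(v_q)$.* Consider the moves $y\mapsto y+tv_q+e$ with $\|y-q\|<3\rho$, $0<t\le\rho/4$ and $\|e\|\le3\delta t$. Let $S'$ be the closure of the set of points reached from $S$ by finitely many such moves, possibly none.

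Cut a sequence of moves into blocks whose total time lies in $[r/16,r/8]$, followed by a shorter last block. Within a block, the errors $e$ add up to at most $\delta$, and the nodes used are within $r/4+3\rho\le r/2$ of the starting point. By (10) with $s=\delta$, a full block that starts in $S$ ends in $S$. By (10) with $s=0$, the last block ends in $S^\delta$. Hence
$$S\subset S'\subset S^\delta. \tag{11}$$
Since $\|y_q-v_q\|\le2\delta$, the compact set $S'$ is guided by both families.

*Step 4: conclusion.* Let $\Phi$ be the flow associated with either $(v_q)$ or $(y_q)$. Take $x'\in S^\delta$, and $x\in S$ within $\delta$ of $x'$. By (3),
$$\Phi_\eta(x')=x+\sum_qa_qv_q+e,\qquad\sum_qa_q=\eta,\qquad\|e\|\le\delta+2\delta\eta\le2\delta .$$
The nodes involved are within $\rho+\eta+\delta\le r/2$ of $x$. So (10) with $s=3\delta$ gives $\Phi_\eta(S^\delta)\subset S^{-\delta}$.

By (9) and (11), the sets $G$, $S'$ and $S$ all lie between $S^{-\delta}$ and $S^\delta$. Lemma 2 for the flow of $(y_q)$ gives $d_I(G,S')\le\eta$. For the flow of $(v_q)$ it gives $d_I(S',S)\le\eta$. Altogether,
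$$d_I(\hat S_n,S)\le\sqrt{\hat\varepsilon}+2\eta\le C\,\omega(\sqrt{\varepsilon_\omega}).\qquad\blacksquare$$

## 5 Some counterexamples

Theorem 1 has three assumptions: the graph condition and the two integrals in (1). If any one is omitted, even the number of connected components cannot be estimated. The diagonal argument is in the tradition of [Don88, DP94].

Call a law *regular* if its support has a continuous boundary and its density lies between two positive constants on the support.

**Theorem 4.** *Let $T_n$ be any estimator of the number of connected components of the support that is consistent in probability for every regular law. Let $\alpha>0$. Each family below contains a law whose support is isotopic to a cube and for which $\limsup_n\mathbb P(T_n=2)=1$:*

*i) uniform laws on sets that satisfy Definition 1 at all boundary points but one;*

*ii) laws whose support has a continuous boundary and whose density is bounded and $\alpha$-quickly decreasing;*

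*iii) laws whose support has a continuous boundary and whose density is bounded below on it by a positive constant.*

*Proof.* We construct finite measures and sample from their normalizations. Let $\nu_0$ be Lebesgue measure on $[0,1]^{d-1}\times[-1,0]$, and let $n_0=1$. Choose disjoint balls centred on the top face of this cube, away from its edges, and converging to an interior point of that face. Stage $j$ changes the measure only inside the $j$-th ball.

Suppose that $\nu_{j-1}$ is regular with connected support. Take a small $(d-1)$-cube $F_j$ of side $h_j$ at the centre of the $j$-th ball, and form the island $I_j=F_j\times[h_j,2h_j]$. Choose $h_j$ so small that $|I_j|\le2^{-j}/n_{j-1}$. The measure $\nu_j'=\nu_{j-1}+\mathbf 1_{I_j}dx$ is regular and its support has two components. So there is $n_j>n_{j-1}$ such that $\mathbb P(T_{n_j}=2)\ge1-2^{-j}$ under $\nu_j'$.

We shall replace the island by a measure $\xi_j$ of mass at most $2|I_j|$. It will be chosen so that $\nu_j=\nu_{j-1}+\xi_j$ is regular with connected support, and $\mathbb P(T_{n_j}=2)\ge1-2^{1-j}$ under $\nu_j$.

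Granting this, let $\nu=\lim_j\nu_j$. The mass of $\nu-\nu_j$ is at most $2^{1-j}/n_j$, so samples of size $n_j$ from $\nu$ and $\nu_j$ are within $2^{1-j}$ in total variation. Thus $\mathbb P(T_{n_j}=2)\ge1-2^{2-j}$ under $\nu$. It remains to choose $\xi_j$.

*i)* Join the island to the cube by a sufficiently thin centred vertical box. Let $\xi_j$ be Lebesgue measure on the island and this stem. Each such piece can be pushed into the cube by an isotopy supported in its ball. The balls are disjoint and shrink, so these isotopies combine. The graph condition can fail only at the limit point.

*ii)* Take a small $\theta>0$. Choose a Lipschitz function $0\le g_j\le2h_j$ that vanishes outside $F_j$ and on the hyperplanes $x_1\in\theta\mathbb Z$, and equals $2h_j$ on $F_j$ except on a set of measure at most $\theta$. Let $\Omega_j=\{0<x_d\le g_j(x')\}$. Give $\xi_j$ the density $1$ on $\Omega_j\cap I_j$ and $\theta^\alpha$ on $\Omega_j\setminus I_j$.

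As $\theta\to0$, $\xi_j$ tends to $\mathbf 1_{I_j}dx$ in total variation, so a small $\theta$ is suitable. Every point of $\Omega_j$ is within $\theta$ of the boundary, so the limit density is $\alpha$-quickly decreasing. It is also bounded. The top of the limit support is the graph of the continuous function $\sum_jg_j$. This support therefore has a continuous boundary and is isotopic to the cube.

*iii)* Divide $F_j$ into $M$ equal cubic cells, and each cell into $M$ equal cubic subcells. Choose one subcell in each cell, uniformly and independently, and let $A$ be their union. Replace the island by the density $M$ on $A\times[h_j,2h_j]$.

Average the law of the $n_j$-sample over $A$. It agrees with the law under $\nu'_j$ on the event that no two observations in the island lie above the same cell. This event fails with probability at most $n_j^2/M$. So some $A$ gives $\mathbb P(T_{n_j}=2)\ge1-2^{-j}-n_j^2/M$.

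Take a Lipschitz function $0\le g_j\le2h_j$ that equals $2h_j$ on $A$ and is supported in a close neighbourhood of $A$ of at most twice its measure. Complete $\xi_j$ with the density $1$ on the rest of $\{0<x_d\le g_j(x')\}$. This adds a mass at most $4|I_j|/M$, so a large $M$ is suitable. The limit density is bounded below, and the limit support is as in ii). ∎

## 6 Conclusion and further work

Under the integrability condition (1), a continuous boundary is enough to recover the support, its boundary and its isotopy type together. For densities bounded above and below, asking for a small isotopy costs nothing in rate compared with only locating the boundary.

Some questions remain. Our bounds on $d_I$ do not improve beyond Lipschitz smoothness. Corollary 1 transfers faster rates, such as those of the local convex hull under rolling conditions, but only for the three classical losses. Supports of dimension less than $d$ are not covered, nor are curved cusps that are graphs only after a change of coordinates. Finally, the constants are large, and we have not addressed efficient computation.

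## A Appendix

### A.1 Proof of Lemma 1

A needle is a Boolean combination of a bounded number of sets defined by polynomial inequalities of degree at most two. The class of needles thus has a VC dimension bounded in terms of $d$, and its shatter coefficient $\mathcal S(2n)$ grows polynomially.

Write $P_n(K)=N(K)/n$ and $\beta^2=4(\ln\mathcal S(2n)+\ln(8n^2))/n$. The relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1] state that, with probability at least $1-n^{-2}$, all needles satisfy
$$P(K)-P_n(K)\le\beta\sqrt{P(K)}\qquad\text{and}\qquad P_n(K)-P(K)\le\beta\sqrt{P_n(K)} .$$
The lemma follows from $\beta\sqrt t\le(t+\beta^2)/2$. ∎

### A.2 Proof of Theorem 3

Let $S_0$ be a ball of volume $1$. Let $w_*$ solve $w_*^{d-1}\omega(w_*)=\ln n/n$, and put $w=\kappa w_*$, where $\kappa\in(0,1)$ will depend only on $d$.

Near a point $z\in\partial S_0$, use coordinates centred at $z$ whose last axis is the inward normal. In them, $S_0=\{y_d\ge g_0(y')\}$. Remove from $S_0$ the slit
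$$\{g_0(y')\le y_d<g_0(y')+\psi(y')\},\qquad\psi(y')=\tfrac12\big(\omega(w)-\omega(\|y'\|)\big)_+ .$$

We check that the resulting set is in $\mathcal C(r,\omega)$ for large $n$. If $r\le c$, the function $g_0$ is $1$-Lipschitz within distance $7r$ of $z$. By subadditivity, $\psi$ has modulus of continuity $\omega/2$. Since $2s+\omega(s)/2\le\omega(s)$, condition (2) holds with the inward normal at $z$ when $\|x-z\|\le4r$. For other $x$, the ball $\mathcal B(x,3r)$ misses the slit, and the inward normal at a nearest point of the sphere works. The latter choice also shows that $S_0\in\mathcal C(r,\omega)$.

Slits at $Cw$-separated points of the sphere are disjoint. Since $w\le(\ln n/n)^{1/d}$, for large $n$ we can choose $M\ge n^{1/3}$ disjoint slits. They have a common volume $v\le C\kappa\ln n/n$. Let $S_j$ be the ball with the $j$-th slit removed, and let $P_j$ be the uniform law on $S_j$. For large $n$, the laws $P_0,\dots,P_M$ belong to the model, and
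$$d_H(\partial S_j,\partial S_0)\ge\psi(0)\ge\frac\kappa2\,\varepsilon_\omega(\ln n/n).$$

The likelihood ratio $L_j=dP_j^{\otimes n}/dP_0^{\otimes n}$ equals $(1-v)^{-n}$ if the $j$-th slit contains no observation, and $0$ otherwise. For $i\ne j$, we have $\mathbb E_0L_iL_j=(1-2v)^n(1-v)^{-2n}\le1$. Hence, if $\kappa$ is small enough,
$$\mathbb E_0\Big(\frac1M\sum_{j=1}^ML_j-1\Big)^2\le\frac{(1-v)^{-n}}{M}\le n^{2C\kappa-1/3}\longrightarrow0 .$$
So the two error probabilities of any test between $P_0^{\otimes n}$ and the mixture of the $P_j^{\otimes n}$ add up to at least $1-o(1)$. Apply this to the test that accepts $P_0$ when $d_H(\partial E_n,\partial S_0)<\psi(0)/2$. Whenever it errs, the boundary error of $E_n$ is at least $\psi(0)/2$. ∎

## References

- [AAL23] E. Aamari, C. Aaron and C. Levrard. Minimax boundary estimation and estimation with boundary. *Bernoulli*, 29, 2023. arXiv:2108.03135.
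- [Aar14] C. Aaron. Local convex hull support and boundary estimation. Preprint hal-00786393v4, 2014.
- [ADF+22] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485, 2022.
- [BBL05] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
- [BO06] J.-D. Boissonnat and S. Oudot. Provably good sampling and meshing of Lipschitz surfaces. In *Proceedings of the 22nd Symposium on Computational Geometry*, 2006.
- [BZ17] J. M. Ball and A. Zarnescu. Partial regularity and smooth topology-preserving approximations of rough domains. *Calculus of Variations and Partial Differential Equations*, 56, 2017.
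- [CCSL09] F. Chazal, D. Cohen-Steiner and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete and Computational Geometry*, 41:461–479, 2009.
- [CL07] F. Chazal and A. Lieutier. Stability and computation of topological invariants of solids in $\mathbb R^n$. *Discrete and Computational Geometry*, 37:601–617, 2007.
- [CRC04] A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Advances in Applied Probability*, 36:340–354, 2004.
- [Don88] D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16:1390–1420, 1988.
- [DP94] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.
- [DW80] L. Devroye and G. L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 38:480–488, 1980.
- [FS12] A. Fathi and A. Siconolfi. On smooth time functions. *Mathematical Proceedings of the Cambridge Philosophical Society*, 152:303–339, 2012.
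- [KST95] A. P. Korostelev, L. Simar and A. B. Tsybakov. Efficient estimation of monotone boundaries. *Annals of Statistics*, 23:476–489, 1995.
- [KT93] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics 82, Springer, 1993.
- [NSW08] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry*, 39:419–441, 2008.
- [WW18] Y. Wang and B. Wang. Topological inference of manifolds with boundary. arXiv:1810.05759, 2018.
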